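# How Light Can the Light Part Be? Order-Optimal Eviction for Elastic Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error bound of an Elastic sketch is proportional to the number of packets that end up in its light part. We ask how close an eviction rule with $B$ heavy cells can bring this number to the number of packets outside the $k\le B$ largest flows, on an arbitrary stream fixed in advance. Let $\alpha=k/(B+1)$. The best deterministic ratio is $1/(1-\alpha)$, attained by the Misra–Gries algorithm. For randomized rules that, like Ostracism, recognize only resident flows, we prove that the best expected ratio is $1+\Theta(\log\frac1{1-\alpha^2})$. Randomization therefore lowers the ratio at $B=k$ from linear to logarithmic, and lowers the number of cells needed for ratio $1+\epsilon$ from $\Theta(k/\epsilon)$ to $\Theta(k/\sqrt\epsilon)$. If a rule may remember all flows in unlimited side memory, that number becomes $\Theta(k\log(1/\epsilon)/\log\log(1/\epsilon))$. Our rules let any flow occupy any cell, and their constants are large.**

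***Index Terms*— Sketches, elephant flows, eviction, competitive analysis, sparse recovery.**

## I. Introduction

Separating elephant flows from mouse flows is the central idea of the Elastic sketch of Yang *et al.* [1]. A *heavy part* stores a few flow IDs and counts their packets exactly. All other packets go to a *light part*, which is a Count-Min sketch [2]. A voting rule named Ostracism decides which flows stay in the heavy part.

The benefit of this design rests on one quantity. Theorem 4 of [1] bounds the estimation error by a multiple of $\|\boldsymbol f_l\|_1$, the number of packets in the light part. We call it the **light load**. The only bound given for it there is the length of the stream. If the $k$ largest flows were known in advance, we could hold them from the start and leave only the other packets to the light part. *How close to this separation can an eviction rule come?*

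There are two obstacles. The first is that mistakes are permanent. An evicted flow takes its whole count to the light part, and electing it again does not bring that count back. The second is that the heavy part forgets. Insertions in [1] are one-directional and never consult the light part, so a returning elephant looks like a new mouse.

In this paper, we determine the cost of both obstacles. Table I summarizes the results. The ratio compares the expected light load with the number of packets outside the $k$ largest flows, on the worst stream fixed in advance. A *forgetful* rule recognizes only the flows that it holds. An *informed* rule may remember every flow.

**TABLE I. Optimal Separation ($\epsilon$ Sufficiently Small)**

| Class of rules | Best ratio with $k$ cells | Cells for ratio $1+\epsilon$ |
|---|---|---|
| Deterministic (upper bounds known [4], [5]) | $k+1$ | $\Theta(k/\epsilon)$ |
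| Randomized, forgetful | $\Theta(\log(k+1))$ | $\Theta(k/\sqrt\epsilon)$ |
| Randomized, informed | $\Theta(\log(k+1))$ | $\Theta\big(k\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ |

Our contributions are as follows.

- We give two forgetful rules that together are optimal for all $k\le B$, up to a constant factor in the excess of the ratio over 1. Both use $O(B)$ words. Neither needs to know $k$ or the length of the stream.
- We prove matching upper and lower bounds for informed rules. They show that forgetting costs exponentially more cells per elephant.
- We obtain $(1+\epsilon)$-approximate $\ell_1/\ell_1$ sparse recovery for insertion-only streams, with constant success probability, in $O(k/\sqrt\epsilon)$ words. The earlier bounds known to us are $O(k/\epsilon)$ counters [5], or $k/\sqrt\epsilon$ times logarithmic factors [6].

## II. Background and Related Work

### A. The Light Load of a Heavy Part

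A heavy part has $B$ cells. Each cell is empty or holds a *resident* flow with its count $vote^+$. A packet of a resident is a *hit* and increments that count. Any other packet is a *miss*. A miss either goes to the light part or *elects* its flow into a free cell with count 1. A resident may be *evicted* at any time, which frees its cell and sends its count to the light part. After $N$ packets, the light load is

$$L=N-\sum_{\text{residents}}vote^+ .$$

Fix $1\le k\le B$. We call the $k$ largest flows of the whole stream *elephants*, breaking ties arbitrarily, and the other flows *mice*. Let $R$ be the number of mouse packets. A rule has **ratio** $\rho$ if $E[L]\le\rho R$ on every fixed stream. Throughout,

$$\alpha=\frac{k}{B+1},\qquad s=B+1-k,\qquad H_j=1+\frac12+\dots+\frac1j .$$

**Forgetful rules:** The cells form $B/b$ buckets of $b$ cells. A uniformly random hash function assigns each flow to the one bucket that it may occupy. For each packet, the rule learns only its bucket and the cell that it hits, if any. The rule may use unlimited side memory and random bits. This class contains the basic and software versions of [1], but not the version with several sub-tables. Our own rules use a single bucket.

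**Informed rules:** There is a single bucket, and the rule sees all flow IDs. Side memory and random bits are again unlimited. This idealized class removes the second obstacle and leaves only the first.

A *deterministic* rule uses neither random bits nor random hashing.

**Example:** One bucket of the software version of Ostracism, with $B\ge2$ cells, has no finite ratio for $k=2$. This version evicts the smallest resident once the negative votes reach $\lambda$ times its count. Let $B-1$ flows send two packets each. Then let two other flows take turns, each sending until it is elected. The newly elected flow is always the smallest, so the two evict each other forever. We get $L=N-(2B-1)$, while $R\le 2B-2$.

### B. Related Work

Ben Mazziane *et al.* [3] determine the limiting behavior of Ostracism when packets are independent and identically distributed. They also observe that its light load depends strongly on packet order. We allow every order and optimize over rules. To our knowledge, this question has not been studied.

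Berinde *et al.* [5] prove tail bounds for the Misra–Gries algorithm [4], which give the upper bounds in the first row of Table I. Price and Woodruff [6] discovered the dependence on $\sqrt\epsilon$ for linear sketches. Their recovery scheme uses $O(k\epsilon^{-1/2}\log^3(1/\epsilon)\log U)$ measurements over a universe of size $U$. We borrow their idea of paying for errors on the largest flows with mass recovered from other flows. Their scheme decodes after the stream ends, whereas a heavy part must hold a flow while its packets arrive.

Random admission appears in sample-and-hold [7] and in RAP [8]. Jayaram *et al.* [9] combine it with random replacement to find $\ell_p$ heavy hitters. These works address the identity and size of individual flows. The instance in our Theorem 9 follows the set-disjointness pattern of [10].

Our logarithmic bounds adapt randomized marking and its lower bound from paging [11], [12], and use eviction chains as in [13]. Here the cost of an eviction grows with every hit. Forgetful rules resemble the trackless algorithms of [14]. Geometrically increasing selection probabilities and elimination tournaments, which we use for informed rules, come from Awerbuch *et al.* [15].

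## III. Eviction Rules

### A. The Filter and the Main Table

**Rationale:** A rule cannot avoid losing some elephant packets. It can make up for them by keeping mouse packets in spare cells. Large mice make elephants harder to recognize, but they also provide more compensation. Two of our rules use this trade-off through the following structure.

**Filter:** The filter is a Misra–Gries table with $m$ cells. A hit increments a count, and a miss takes an empty cell if there is one. Otherwise the filter decrements all $m$ counts and frees the cells that reach zero. It then emits $m+1$ *units* in a fixed order: one for each decremented flow and one for the arriving packet.

**Main table:** The emitted units form the input of the main table, at steps $t=1,\dots,n$. This input is determined by the packet stream. The main table treats units as a heavy part treats packets, and we call the units that it rejects or evicts *spilled*.

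During a warm-up, the main table elects every miss until it holds $2m$ flows. Before each later step $t$, the $m$ residents with the largest counts are **seniors**, with ties broken by cell index. The others are **juniors**. Only juniors may be evicted. Let $\kappa_t$ be the smallest senior count, and let the **level** $K_t$ be the least power of two that is at least $\kappa_t$. Both are nondecreasing, and

$$\text{every junior count}\ \le\ K_t\ <\ 2\kappa_t\ \le\ 2t/m. \tag{1}$$

**Combining the tables:** After each packet, the heavy part holds the flows present in either table. Only the arriving flow can join this set, so this is a legal heavy part. By induction, the $vote^+$ of a resident is at least the sum of its two internal counts. Hence $L$ is at most the number of spilled units.

### B. The Seniority Rule

This forgetful rule is designed for $B$ much larger than $k$. We set $m=\lfloor B/3\rfloor$ and give the main table $2m$ cells.

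**Insertion:** After the warm-up, step $t$ has two cases.

*Case 1:* The unit is a hit. We increment its count.

*Case 2:* The unit is a miss. With probability $\frac12\sqrt{m/(tK_t)}$, we evict a uniformly random junior and elect the flow of the unit. Otherwise we spill the unit.

### C. The Immunity Rule

This forgetful rule is designed for $B$ close to $k$. It uses all $B$ cells directly and has no filter.

**Data structure:** The rule runs in phases $j=0,1,\dots$. In phase $j$, each packet is *drawn* independently with probability $2^{-j}$. A resident is **immune** if its count is at least $2^j$, or if one of its packets has been drawn in this phase. Otherwise it is **exposed**.

**Insertion:** Hits are counted, and a miss takes an empty cell if there is one. For any other miss there are three cases.

*Case 1:* It is not drawn. It goes to the light part.

*Case 2:* It is drawn, and some resident is exposed. We evict a uniformly random exposed resident and elect the new flow, which is then immune.

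*Case 3:* It is drawn, and all residents are immune. It goes to the light part and *closes* the phase. The next phase begins after this packet.

### D. The Reputation Rule

This informed rule has an integer parameter $r\ge2$. We set $m=576kr$ and give the main table $9m$ cells. A flow becomes more likely to be held as it keeps sending, and these probabilities are cut whenever the table gets crowded.

**Data structure:** After the warm-up, the rule runs in *trials*. A new trial starts whenever the level changes or the previous trial stops. In a trial at level $K$, the units of each flow are divided into consecutive *batches* of $K+1$, counted from the start of the trial. Each flow $i$ has a fresh independent uniform $U_i\in(0,1]$ and two numbers $p_i,v_i$, initially zero. We write $w_i=(1-p_i)v_i$.

**Insertion:** For a unit of flow $i$, we do the following.

1. If the unit starts the second batch of $i$, and $i$ is the $a$-th flow to get this far in the trial, set $v_i\leftarrow\min\{1,(m/a)^2\}$.
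2. If it starts a later batch, set $p_i\leftarrow p_i+w_i$ and then $v_i\leftarrow\min\{1,rv_i\}$.
3. If $\sum_j w_j>m$, halve every $v_j$.
4. Hold the seniors and every *qualified* flow, meaning a flow $j$ with $U_j\le p_j+w_j$. Count the unit if $i$ is held, and spill it otherwise.

The trial stops when $\sum_jp_j\ge2m$. It also stops if more than $8m$ flows qualify. We call this an *overflow*, and in that case step 4 keeps only the seniors. Since $p_j+w_j$ increases only at units of $j$, every election is legal.

## IV. Formal Analysis

Our rules lose no packet on streams with at most $k$ flows, under the hypotheses below. We therefore assume that there are more than $k$ flows.

### A. The Filter and Deterministic Rules

*Lemma 1 (cf. [5]):* If $k\le m$, the filter emits $n\le\frac{m+1}{m+1-k}R$ units.

*Proof:* Each decrement emits units of $m+1$ distinct flows. At least $m+1-k$ of them are mice, and at most $R$ mouse units are emitted in total. □

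*Theorem 2:* The best ratio of a deterministic rule, forgetful or informed, is $1/(1-\alpha)$.

*Proof:* For the upper bound, use the filter alone with $m=B$. For the lower bound, take $B+1$ flows and always send a packet of an absent one. There is no hit, so $L\ge N-B$. The $k$ largest flows have at least $\alpha N$ packets, so $R\le(1-\alpha)N$. Let $N\to\infty$. □

Now consider the two-table structure. If there is no step after the warm-up, then $L=0$. This depends only on the stream, and we exclude it from now on. Let $\kappa$ be the $m$-th largest count in the main table at the end, and let $K_f<2\kappa$ be the last level used. Let $Z_K$ be the number of elephant units spilled at level $K$, and let $Z=\sum_KZ_K$.

*Lemma 3:* If $m\ge2k$, then $n\le2R$ and

$$L\le R+Z-m\kappa/2. \tag{2}$$

*Proof:* The first claim follows from Lemma 1. At the end, the main table holds at least $m-k\ge m/2$ mice with counts at least $\kappa$. So it has spilled at most $R-m\kappa/2$ mouse units. □

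### B. Performance of the Seniority Rule

The compensation in (2) is linear in $\kappa$. We show that the loss grows only as $\sqrt\kappa$.

*Lemma 4:* Fix a flow $i$ and a level $K$, and let $\gamma=\sqrt{nK/m}$. Given the history before the first step at level $K$, the expected number of units of $i$ spilled at this level is at most $(4+\sqrt2)\gamma$.

*Proof:* Write $\theta_t=\frac12\sqrt{m/(tK)}$. By (1), we have $K\le\sqrt2\gamma$, and every step $t$ at level $K$ satisfies

$$K\le 1/\theta_t\le2\gamma. \tag{3}$$

Call a pair of steps $(a,t)$ a *short term* if both are at level $K$, flow $i$ is elected at step $a$, and it is next evicted at step $t$. Let $Y$ be the sum of $1/\theta_a$ over all short terms.

Conditioning on the history before $a$ and then before $t$, a given pair is a short term with probability at most $\theta_a\cdot\theta_t/m$. Moreover, an evicted flow has count at most $K$. So $a$ must be one of the last $K$ steps before $t$ that carry a unit of $i$. Since the input is fixed, there are at most $K$ possible values of $a$ for each $t$. Therefore

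$$E[Y]\le\sum_{t=1}^n\frac{K\theta_t}{m}\le\frac Km\sqrt{\frac{mn}{K}}=\gamma. \tag{4}$$

A miss at step $a$ is elected with probability $\theta_a$. Thus the expected number of misses of $i$ at this level equals the expected sum of $1/\theta_a$ over its elections at this level. Each such election, except possibly the last, begins a short term. By (3) and (4), the expected number of misses is at most $3\gamma$.

It remains to count evicted units. Each short term spills at most $K\le1/\theta_a$, for a total of at most $Y$. There is at most one other eviction, which ends a residence begun before this level and spills at most $K\le\sqrt2\gamma$. Adding the three contributions proves the lemma. □

*Theorem 5:* For every $k\le m/2$, the Seniority rule satisfies

$$E[L]\le\Big(1+\big(27k/m\big)^2\Big)R. \tag{5}$$

Moreover, $\Pr\{L>(1+\epsilon)R\}\le165k/(m\sqrt\epsilon)$ for every $\epsilon>0$.

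*Proof:* The levels used are distinct powers of two below $2\kappa$. Their square roots sum to at most $(2+\sqrt2)\sqrt{2\kappa}$. Since $(4+\sqrt2)(2+\sqrt2)\sqrt2<27$, Lemma 4 gives $E[Z]\le27k\,E\sqrt{n\kappa/m}$. By Lemma 3,

$$E[L]-R\le\max_{x\ge0}\Big(27k\sqrt{\frac{nx}m}-\frac{mx}2\Big)=\frac{(27k)^2n}{2m^2}\le\Big(\frac{27k}m\Big)^2R.$$

For the second claim, let $D=\epsilon R$ and $K^*=8D/m$. Lemma 4 gives $E[Z_K]\le6k\sqrt{nK/m}$ for every $K$. By Markov's inequality and geometric summation, each of

$$\Pr\Big\{\sum_{K\le K^*}Z_K>D\Big\}\qquad\text{and}\qquad\sum_{K>K^*}\Pr\{Z_K>mK/8\}$$

is at most $58(k/m)\sqrt{n/D}$. As $n\le2R$, their sum is at most $165k/(m\sqrt\epsilon)$. If none of these events occurs, then $Z\le D+mK_f/4\le D+m\kappa/2$. Then (2) gives $L\le R+D$. □

### C. Performance of the Immunity Rule

Phase 0 has no evictions, and all cells are full in later phases. Within a phase, the set of exposed residents only shrinks. Every victim has been resident since the phase began, and it is immune if it returns.

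We group the evictions of a phase into *chains*. An eviction caused by a flow that was absent at the start of the phase begins a chain. An eviction caused by a returning victim continues the chain that evicted it. Let phase $j$ have $e_j$ evictions and $h_j$ chains, and let $\Lambda=1+\ln\frac1{1-\alpha}$.

*Lemma 6:* For $j\ge1$, $\;E[e_j]\le s\Pr\{\text{phase } j\text{ begins}\}+\Lambda E[h_j]$.

*Proof:* Condition on the start of the phase and on the draws of all remaining packets, made as if the phase never closed. Only the choices of victims remain random.

The *deadline* of an initially exposed resident is the time of its first packet that is drawn, or that would bring its count to $2^j$ if it stayed resident. If there is no such packet, the deadline is infinite. A flow is never exposed after its deadline, and a victim never returns before its deadline. Order these flows by deadline, breaking ties arbitrarily.

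Call an eviction *early* if more than $s$ residents are exposed just before it. Each eviction removes an exposed resident, so at most $s$ evictions are not early.

Let $\varphi(u)=0$ for $u\le s$, and $\varphi(u)=1+H_u-H_{s+1}$ for $u>s$. This function is nondecreasing and satisfies

$$\varphi(u)=1+\frac1u\sum_{x=0}^{u-1}\varphi(x)\qquad(u>s). \tag{6}$$

Suppose a chain is about to evict one of $u$ exposed residents. We claim that, given the past, it makes at most $\varphi(u)$ early evictions from now on in expectation. This is clear for $u\le s$. For $u>s$, the number $x$ of exposed residents ordered after the victim is uniform on $\{0,\dots,u-1\}$. If the victim returns, only those $x$ flows can still be exposed. The claim follows from (6) by induction on $u$.

Each chain thus contributes at most $\varphi(B)\le\Lambda$ in expectation, conditionally on its start. Summing over the possible starting times proves the lemma. □

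*Theorem 7:* For every $k\le B$, the Immunity rule has ratio $29+14\ln\frac1{1-\alpha}$.

*Proof:* Let $X_j$ be the number of mouse packets drawn in phase $j$. Let $V_j$ be the number of mice of total size at least $2^j$, and let $W_j=X_j+V_j$. The phase of a packet is determined before its draw, and the powers of two up to $x$ sum to less than $2x$. Hence

$$\sum_j2^jE[X_j]=R,\qquad\sum_j2^jE[W_j]\le3R. \tag{7}$$

When phase $j$ closes, the $B$ immune residents and the closing packet belong to $B+1$ distinct flows. At least $s$ of these are mice, and each of these mice contributes to $W_j$. So $W_j\ge s\ge1$, and at most $W_j$ mice are resident. Since $B\ge k$, at most $W_j$ elephants are absent.

The chains of phase $j\ge1$ are begun by distinct flows. Each is an initially absent elephant or a mouse with a drawn packet. Thus $h_j\le W_{j-1}+X_j$, and Lemma 6 gives

$$E[e_j]\le(1+\Lambda)E[W_{j-1}]+\Lambda E[X_j].$$

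Among the misses of phase $j$ that find no empty cell, at most $e_j+W_j$ are drawn. The expected number of all such misses is therefore at most $2^jE[e_j+W_j]$. Each eviction loses fewer than $2^j$ packets. Using (7),

$$E[L]\le\sum_j2^jE[2e_j+W_j]\le\big(12(1+\Lambda)+2\Lambda+3\big)R=(15+14\Lambda)R.\qquad\square$$

### D. Performance of the Reputation Rule

*Theorem 8:* If $r\ge2$ is an integer and $B\ge5760kr$, the Reputation rule has ratio $1+r^{-r}$.

*Proof:* Condition on the start of a trial at level $K$, and let $\ell_K=\ln(2n/(mK))$. By (1), $\ell_K>0$. Extend the updates of $p_i$ and $v_i$ until $\sum_ip_i\ge2m$ or the input ends, ignoring overflows and level changes. These values do not depend on the $U_i$.

*Number of halvings.* Step 1 adds at most $\sum_a\min\{1,(m/a)^2\}\le2m$ to $\sum_iw_i$ in total. Step 2 raises $w_i$ by at most $r-1$ times the increase of $p_i$. Since $\sum_ip_i\le2m+1$, the total increase of $\sum_iw_i$ is at most $3rm$. Each halving removes more than $m/2$, so there are at most $6r$ halvings.

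*Number of trials.* After each unit, $\sum_iw_i\le m$, and so the expected number of qualified flows is at most $4m$. Between halvings, the qualified set only grows. A Chernoff bound at $6r+1$ moments shows that an overflow has probability at most $(6r+1)e^{-4m/3}$.

During a batch of $i$, the value $p_i+w_i$ does not increase, and its last value becomes the next $p_i$. So in a running trial, a flow with $U_i\le p_i$ has been held since the start of a completed batch, and its count exceeds $K$. If $m$ flows satisfy this, the level rises. When $\sum_ip_i$ reaches $2m$, the probability that fewer than $m$ flows satisfy $U_i\le p_i$ is at most $e^{-m/4}$, again by a Chernoff bound.

The two probabilities sum to less than $1/2$. Outside these events, the trial is the last one at level $K$. Hence a level that is reached has at most two trials in expectation.

*Loss in one trial.* At most $n/K$ flows reach a second batch, so step 1 sets $v_i\ge e^{-2\ell_K}$. Consider the integer $\lceil\log_r(1/v_i)\rceil$, which is then at most $2\ell_K/\ln r+1$. A halving raises it by at most one. Step 2 either lowers it by one, or finds $v_i=1$ and sets $p_i=1$.

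Thus at most $2\ell_K/\ln r+6r+3$ batches of $i$ precede the moment when $p_i=1$. From that moment, $i$ is a senior for the rest of the level. A count carried into the trial can be spilled only if it is at most $K$. As $K+1\le2K$, the trial spills at most $K(4\ell_K/\ln r+16r)$ units of $i$.

*Total loss.* Write $\ell=\ell_{K_f}$. Over the levels used, $\sum K\le2K_f$ and $\sum K\ell_K\le2K_f(\ell+\ln2)$. Therefore

$$E[Z]\le k\,E\big[K_f(16\ell/\ln r+72r)\big].$$

The compensation in (2) is $m\kappa/2\ge144krK_f$. Put $c=4.5\,r\ln r$. Using $K_f=2ne^{-\ell}/m$ and $e^{-\ell}(\ell-c)\le e^{-c}$, we get

$$E[L]-R\le\frac{16k}{\ln r}E\big[K_f(\ell-c)\big]\le\frac{32kn}{m\ln r}e^{-c}\le r^{-r}R.\qquad\square$$

### E. Lower Bounds

Each proof below uses a random stream on which $R$ is constant, so some fixed stream achieves the bound. A *burst* is a run of $Q$ packets of one flow. Since $Q$ is arbitrary, allowing an additive constant in the definition of the ratio would not help. Let $G=\lceil4B/k\rceil\le5B/k$.

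*Theorem 9:* Every forgetful rule, with any bucket size, has ratio at least $1+k^2/(50B^2)$.

*Proof:* The stream has $G$ rounds. In each round, the $k$ elephants and $4GB$ new mice send one burst each, in an independent uniformly random order. Thus $R=4G^2BQ$. An elephant is *caught* once it is resident at the end of a round.

Fix a round, and call its mice and the elephants not yet caught *strangers*. No stranger is resident when the round starts. Condition on the rule's random bits, all hash values, the earlier rounds, the positions of the caught elephants, and the bucket of each burst.

The strangers of each bucket are still uniformly permuted among their positions. The observations of the rule do not depend on these permutations, because each stranger starts with a miss and sends nothing else in the round after its burst. So the positions whose flows are resident at the end of the round are fixed, and there are at most $b$ of them in each bucket.

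An uncaught elephant that shares its bucket with $M$ mice of this round is therefore caught with probability at most $b/(M+1)$. Unconditionally, $M$ is binomial with parameters $4GB$ and $b/B$, so

$$E\Big[\frac b{M+1}\Big]\le\frac{b}{(4GB+1)\,b/B}\le\frac1{4G}.$$

Over all rounds, at most $k/4$ elephants are caught in expectation. At the end, a resident mouse holds at most $Q$ packets. A resident elephant is caught and holds at most $GQ$. Hence

$$E[L]\ge R+kGQ-BQ-kGQ/4\ge R+2BQ.$$

The ratio is at least $1+1/(2G^2)\ge1+k^2/(50B^2)$. □

*Theorem 10:* Every rule, forgetful or informed, has ratio at least $\frac12\ln\frac1{1-\alpha}$. For $B=k$, the ratio is at least $H_{k+1}$.

*Proof:* Let $B+s$ flows send one burst each. Then, for $j=0,\dots,k-1$, *promote* a uniformly random flow not yet promoted by giving it $(B+s)Q$ more packets. Thus $R=(2s-1)Q$.

Call the run *bad* once a flow is absent after its promotion is complete. Let $I_j=1$ if, just before promotion $j$, the run is bad or the chosen flow is absent, and let $I_j=0$ otherwise. In a run that is not bad, at least $s$ unpromoted flows are absent. So $E[I_j]\ge s/(B+s-j)$.

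We always have $L\ge Q(s+\sum_jI_j)$. A run that ends bad loses at least $(B+s)Q\ge(s+k)Q$ packets. Any other run loses the first burst of each flow with $I_j=1$, and the bursts of $s$ unpromoted flows. The ratio is therefore at least

$$\frac s{2s-1}\big(1+H_{B+s}-H_{2s-1}\big)\ge\frac12\Big(1+\ln\frac{B+1}{2s}\Big)\ge\frac12\ln\frac1{1-\alpha}.$$

For $B=k$ we have $s=1$, and the first expression is $H_{k+1}$. □

*Theorem 11:* Every informed rule has ratio at least $1+G^{-2G}$.

*Proof:* In round $g=1,\dots,G$, each of $kG^{2(G-g)}$ *live* flows sends one burst. Between rounds, a uniformly random $1/G^2$ fraction of them stays live. The $k$ flows of the last round are the elephants, and $R\le2kG^{2G-2}Q$.

Call a flow *lucky* if it is resident at the end of some round and live in the next. The expected number of lucky flows is at most $G\cdot B/G^2=B/G$. Only a lucky flow can hold more than $Q$ packets, and no flow holds more than $GQ$. So the heavy part ends with at most $2BQ$ packets in expectation. Thus $E[L]-R\ge kGQ-2BQ\ge2BQ\ge G^{-2G}R$. □

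### F. The Optimal Ratios

*Theorem 12:* For all $1\le k\le B$, the best ratio of a forgetful rule is

$$1+\Theta\Big(\ln\frac1{1-\alpha^2}\Big). \tag{8}$$

Moreover, all entries of Table I hold, for $\epsilon$ below an absolute constant. All implied constants are absolute.

*Proof:* Let $\psi=\ln\frac1{1-\alpha^2}$. Then $\alpha^2\le\psi\le\ln\frac1{1-\alpha}\le\psi+\ln2$.

If $B\ge6k$, then $m=\lfloor B/3\rfloor\ge\max\{2k,(B+1)/6\}$, and Theorem 5 gives ratio $1+O(\alpha^2)$. Otherwise $\psi\ge1/36$, and Theorem 7 gives ratio $1+O(\psi)$.

Conversely, if $\psi\le4$, then $\alpha^2=1-e^{-\psi}\ge\psi/5$, and Theorem 9 gives ratio at least $1+\psi/250$. If $\psi>4$, Theorem 10 gives ratio at least $\psi/2\ge1+\psi/4$. This proves (8).

The first row of Table I follows from Theorem 2, and the second from (8). In the third row, the first entry follows from Theorems 7 and 10. For the last entry, Theorem 8 applies with the least $r\ge2$ such that $r^r\ge1/\epsilon$, while Theorem 11 forces $2G\ln G\ge\ln(1/\epsilon)$. □

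## V. Applications

**Flow Size Estimation:** Estimate a flow by its $vote^+$, if it is resident, plus the answer of the light part. Our rules never read the light part, so its input is independent of its hash functions. With $W$ counters per array, the estimate is never too small, and its expected error is at most $E[L]/W$. Theorems 5 and 7 thus bound the error by the flow sizes alone, for every packet order. They also apply inside each bucket of a hashed table, with $B$, $k$ and $R$ referring to that bucket.

**Sparse Recovery:** Let $\boldsymbol f$ be the vector of flow sizes and $\boldsymbol f_h$ the vector of resident counts. Then $0\le\boldsymbol f_h\le\boldsymbol f$ and $\|\boldsymbol f-\boldsymbol f_h\|_1=L$. For $0<\epsilon\le1$, take $m=\lceil495k/\sqrt\epsilon\rceil$ in Theorem 5. With probability at least $2/3$,

$$\|\boldsymbol f-\boldsymbol f_h\|_1\le(1+\epsilon)\min_{k\text{-sparse }\boldsymbol x}\|\boldsymbol f-\boldsymbol x\|_1 .$$

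The rule stores $O(k/\sqrt\epsilon)$ IDs and counters and needs no decoding. As in [6], the output may have more than $k$ nonzero entries. The scheme of [6] uses more space, but it supports deletions and has a smaller failure probability.

## VI. Conclusion

We determined, up to constant factors, how well a heavy part can separate elephants from mice on a stream fixed in advance. For ratio $1+\epsilon$, the number of cells per elephant is of order $1/\epsilon$ without randomization, $1/\sqrt\epsilon$ with randomization, and $\log(1/\epsilon)/\log\log(1/\epsilon)$ when absent flows can also be remembered.

The gains are asymptotic, and we ran no experiments. For example, (5) improves on the deterministic ratio only when $B/k$ is in the thousands. Finding the sharp constants remains open. So does the question of how much of the informed bound can be reached by reading a light part of limited size.
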